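\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}
\newenvironment{pf}{\par\noindent\underline{\bf Proof:} }{\hfill\rule{2mm}{2mm}\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{Optimal Risk Bounds via Simultaneous Hilbert Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a single Hilbert coreset must be in order to bound the expected full sample risk for a whole class of data distributions. For the convex hull of $K$ distributions whose weighted losses have variance at most $V$, accuracy $\epsilon$ is reached with $V/\epsilon^2+4\sqrt{KV}/\epsilon+2$ points. The result is complemented in three ways: i) both terms are necessary and the leading constant is exact, so that $o(V/\epsilon^2)$ distributions cost asymptotically no more than one, ii) a spectral refinement gives the optimal size, up to an absolute constant, for every collection of covariance spectra, and iii) the bound extends to convex hulls of ellipsoids, with no logarithms and no dependence on the ambient dimension. This corrects and strengthens the main theorem of Douglas, Kumar and Prasanth, and answers their question about ellipsoids.
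\end{abstract}

\section{Introduction}

A risk bound is more useful when it survives a change in the data distribution. In transductive learning the full sample is fixed, but the importance of its points may be uncertain, for instance because the proportions of several subpopulations are unknown. One would then like a small weighted subset of the sample that represents the loss under every plausible distribution.

One route to such subsets is the \emph{Hilbert coreset} framework of Campbell and Broderick \cite{CB}, in which loss functions are vectors in a Hilbert space. For a single distribution the picture is well understood. Maurey's sampling argument \cite{Pisier} gives error $\sqrt{V/m}$ with $m$ points, where $V$ is a variance. Exact integration of the leading eigenfunctions improves on this \cite{HOL}, and Neumayer, Sch\"afer and Ullrich \cite{NSU} recently obtained the optimal spectral rate with positive weights.

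Douglas, Kumar and Prasanth \cite{DKP} used Hilbert coresets to bound the expected full sample risk over the convex hull of $K$ distributions, and proposed ellipsoids of distributions as a further problem. Their construction treats the $K$ vertices separately and, as we explain in Section \ref{fw}, its guarantee holds only at the vertex it returns. The obvious repair is to work in a direct sum of $K$ Hilbert spaces, for which Maurey's bound requires $KV/\epsilon^2$ points. We show that the factor $K$ can be removed from the leading term. Our contributions are the following.

\begin{itemize}
\item We prove that one coreset with $V/\epsilon^2+4\sqrt{KV}/\epsilon+2$ points serves the entire convex hull. Only second moments are assumed. In the worst case $\max\{V/\epsilon^2,\sqrt{KV}/(2\epsilon)\}$ points are needed, even with signed weights.

\item For $K$ pairs of distributions and posteriors with prescribed covariance spectra, we find the optimal coreset size up to an absolute constant.

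\item For convex hulls of ellipsoids we prove an operator norm version of Maurey's bound whose leading constant is $1+\delta$, for any $\delta>0$. It rests on a dimension-free rounding lemma for symmetric matrices (Lemma \ref{round}).
\end{itemize}

The closest general results come from discrepancy theory. Reis and Rothvoss \cite{RR} derive sparse convex approximations from colorings by repeated halving. A single ellipsoid leads to an approximate matrix product, for which Cohen, Nelson and Woodruff \cite{CNW}, building on \cite{BSS}, gave logarithm-free bounds up to constant factors. The Matrix Spencer conjecture was recently proved by Akbas and Sra \cite{AS1} and by Kathuria \cite{Kat}. Akbas and Sra \cite[Theorem 3.4]{AS2} also give signings of norm $O(\|\sum_jA_j^2\|^{1/2}+\max_j\|A_j\|_F)$. That theorem could be used in the halving argument of our Lemma \ref{halve}, and would give the order of magnitude in Theorems \ref{main} and \ref{ell} with unspecified constants. The exact leading constant needs a different argument, which rounds to the final size in one step.

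Our proofs are self-contained but borrow several ideas. Counting active constraints goes back to \cite{BF,LM}, and paying for curvature with slightly inflated residual variance is in the spirit of \cite{Bansal,BLV}. The use of Lehner's formula \cite{Lehner} as a discrepancy potential, and the withdrawal of covariance to cap its derivative, are due to Kathuria \cite{Kat}.

\section{Problem Formulation}

We use the transductive setting of \cite{DKP}, with an arbitrary output space. The full sample has $N$ labeled points, hypotheses are indexed by $\theta\in\Theta$, and $l_n(\theta)\in\mathbb R$ is the loss on the $n$th point. A data distribution is a probability vector $p\in\mathbb R^N$. For a posterior $\nu$ on $\Theta$, the total loss and the \emph{expected full sample risk} are
\[
L_p(\theta)=\sum_{n=1}^Np_nl_n(\theta),\qquad R_p(\nu)=\mathbf E_{\theta\sim\nu}L_p(\theta).
\]
We write $\|\cdot\|_{\nu,2}$ for the norm of $L^2(\nu)$. The losses are assumed square integrable under each posterior considered. The class $\mathcal D_{CH}^{(K)}$ is the convex hull of probability vectors $\hat p^{(1)},\dots,\hat p^{(K)}$.

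\subsection{Simultaneous Hilbert Coresets}

A \emph{coreset} is a vector $w\in\mathbb R^N$ with $w\ge0$, and its \emph{size} is the number of non-zero entries. Under the distribution $p$ it gives the weighted loss $L_p(w)=\sum_np_nw_nl_n$. Since $p$ is unknown, $w$ may not depend on it.

It costs nothing to let the posterior vary too. Given $K$ \emph{tests} $(\hat p^{(i)},\nu_i)$, put
\[
\err(w)=\max_{i\in[K]}\|L_{\hat p^{(i)}}(w)-L_{\hat p^{(i)}}\|_{\nu_i,2}.
\]
If all $\nu_i$ equal $\nu$, then by convexity $\err(w)$ is the maximum of $\|L_p(w)-L_p\|_{\nu,2}$ over $\mathcal D_{CH}^{(K)}$.

Fix any strictly positive \emph{reference} probability vector $q$, and define
\begin{equation}\label{xdef}
x_n^{(i)}=\frac{\hat p_n^{(i)}}{q_n}\,l_n-L_{\hat p^{(i)}}\in L^2(\nu_i),\qquad
V=\max_{i\in[K]}\sum_nq_n\|x_n^{(i)}\|_{\nu_i,2}^2 .
\end{equation}
Each probability vector $\omega$ gives a coreset $w_n=\omega_n/q_n$, for which
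\begin{equation}\label{reduce}
L_{\hat p^{(i)}}(w)-L_{\hat p^{(i)}}=\sum_n(\omega_n-q_n)x_n^{(i)} .
\end{equation}
One may optimize over $q$. For $K=1$, discarding zero terms and taking $q_n\propto\hat p^{(1)}_n\|l_n\|_{\nu,2}$ gives $V=\hat\sigma^2\hat\eta^2$ in the notation of \cite{DKP}.

\subsection{The Frank-Wolfe Bound}\label{fw}

The algorithm of \cite{DKP} runs $m$ Frank-Wolfe iterations at each vertex. It returns the products $\tilde w_n=\hat p_n^{(I)}w_n$ for the vertex $I$ with the largest residual. The main theorem there bounds the residual, for all $p\in\mathcal D_{CH}^{(K)}$, by
\begin{equation}\label{old}
\frac{\hat\sigma\hat\eta\hat{\bar\eta}\hat\beta}{\sqrt{\hat{\bar\eta}^2\hat\beta^{-2(m-1)}+\hat\eta^2(m-1)}} ,
\end{equation}
where the constants describe the geometry of the losses and do not depend on $m$. In particular (\ref{old}) tends to zero.

For $K>1$ this cannot hold uniformly in $p$. If $\tilde w$ is held fixed, the residuals at two vertices sum to at least $\|L_{\hat p^{(1)}}-L_{\hat p^{(2)}}\|_{\nu,2}$. If instead $w$ is held fixed, take orthonormal $f,f'$, losses $(f,f,f',f')$, and vertices $\frac16(1,2,1,2)$ and $\frac16(2,1,2,1)$. At either vertex, Frank-Wolfe puts mass $1/2$ on one copy of $f$ and one copy of $f'$, and then stays there. At the other vertex each of these masses is doubled or halved, so the residual is at least $\sqrt2/4$ for all $m\ge2$.

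\section{Risk Bounds via Simultaneous Hilbert Coresets}

Our first result replaces (\ref{old}) by a bound that holds on the whole class.

\begin{theorem}\label{main}
Given a full sample, a posterior $\nu$, a class $\mathcal D_{CH}^{(K)}$, a reference vector $q$ and an integer $m\ge1$, there is a coreset $w$ of size at most $m+2$ such that
\begin{align}
\forall p\in\mathcal D_{CH}^{(K)},\qquad |R_p(\nu)|&\le\|L_p(w)\|_{\nu,2}+\|L_p(w)-L_p\|_{\nu,2}\label{A}\\
&\le\|L_p(w)\|_{\nu,2}+\sqrt V\Big(\frac1{\sqrt m}+\frac{4\sqrt K}{m}\Big).\label{B}
\end{align}
More generally, for any $K$ tests and any $\epsilon>0$, some coreset with $\err(w)\le\epsilon$ has size at most
\begin{equation}\label{size}
\frac V{\epsilon^2}+\frac{4\sqrt{KV}}{\epsilon}+2 .
\end{equation}
\end{theorem}

\begin{table}[h]
\centering\normalsize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|}
\hline
\textbf{Algorithm 1 (Penalized Rounding)}\\ \hline
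\textbf{Given}: $q$, vectors $x_n^{(i)}$ scaled so that $\epsilon=1$, parameters $u>0$, $b>1$, $\Lambda>0$\\
$M\leftarrow bu$; split points into copies until $Mq_n\le1$ for all $n$; $y^0\leftarrow Mq$\\
$\Psi_i(y)\leftarrow\|\sum_n(y_n-y_n^0)x_n^{(i)}\|^2+b\sum_ny_n(1-y_n)\|x_n^{(i)}\|^2$\\
$\Phi(y)\leftarrow\sum_i\big[\Psi_i(y)+\Lambda(\Psi_i(y)-M^2)_+^3\big]+\Lambda^{-1}\sum_ny_n(1-y_n)$\\
$y\leftarrow$ a minimizer of $\Phi$ subject to $0\le y_n\le1$ and $\sum_ny_n=M$\\
\textbf{return} $\omega=y/M$, with copies merged\\ \hline
\end{tabular}
\end{table}

Inequality (\ref{A}) follows, as in \cite{DKP}, from $|R_p(\nu)|\le\|L_p\|_{\nu,2}$ and the triangle inequality. To deduce (\ref{B}) from (\ref{size}), let $r=m/(\sqrt m+4\sqrt K)$ and $\epsilon=\sqrt V/r$. Then $r\le\sqrt m$, so $r^2+4r\sqrt K\le m$. (If $V=0$, one point suffices.)

The bound (\ref{size}) is proved in the appendix by letting $\Lambda\to\infty$ in Algorithm 1. Two features drive the proof. Since $b>1$, every positive combination of the $\Psi_i$ is concave in many directions. By Markov's inequality, the penalty is active for only a few tests, and each of them blocks one direction. A minimizer therefore has few fractional coordinates.

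The same argument can exploit spectral decay. Let $\lambda_1^{(i)}\ge\lambda_2^{(i)}\ge\cdots$ be the eigenvalues of the covariance $\Sigma_i=\sum_nq_nx_n^{(i)}\otimes x_n^{(i)}$. Put $T_i(k)=\sum_{j>k}\lambda_j^{(i)}$ and, minimizing over nonnegative integers,
\begin{equation}\label{frak}
\mathfrak m(\epsilon)=\min_{k_1,\dots,k_K}\Big\{\sum_ik_i+\frac{\max_iT_i(k_i)}{\epsilon^2}+\frac{(\sum_iT_i(k_i))^{1/2}}{\epsilon}\Big\}.
\end{equation}

\begin{theorem}\label{spec}
For any $K$ tests and any $\epsilon>0$, some coreset of size at most $4\mathfrak m(\epsilon)+2$ has $\err(w)\le\epsilon$.
\end{theorem}

We turn to classes with infinitely many extreme points. Let $\mathcal E_i=\{U^{(i)}z:\|z\|_2\le1\}$ for $i\in[K]$, where $U^{(i)}$ is an $N\times d_i$ matrix with rows $a_n^{(i)}$. A single distribution corresponds to $d_i=1$. An ellipsoid $\{\hat p+Uz:\|z\|_2\le1\}$ with center $\hat p$ is covered by the matrix $[\hat p/\cos\varphi,\ U/\sin\varphi]$, for any $0<\varphi<\pi/2$. Identify the span of the losses in $L^2(\nu)$ with a Euclidean space, and set
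\begin{gather*}
X_n^{(i)}=q_n^{-1}\,l_n\,a_n^{(i)T}-\sum_jl_j\,a_j^{(i)T},\qquad t=\sum_{i,n}q_n\|X_n^{(i)}\|_F^2,\\
v_1=\max_i\Big\|\sum_nq_nX_n^{(i)}X_n^{(i)T}\Big\|,\qquad v_2=\max_i\Big\|\sum_nq_nX_n^{(i)T}X_n^{(i)}\Big\| .
\end{gather*}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{theorem}\label{ell}
For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. For every $m\ge1$ there is a coreset $w$ of size at most $m$ such that every distribution $p$ in the convex hull of $\mathcal E_1,\dots,\mathcal E_K$ satisfies
\begin{equation}\label{ellbound}
|R_p(\nu)|-\|L_p(w)\|_{\nu,2}\le\|L_p(w)-L_p\|_{\nu,2}\le(1+\delta)\frac{\sqrt{v_1}+\sqrt{v_2}}{\sqrt m}+C_\delta\frac{\sqrt t}{m}.
\end{equation}
\end{theorem}

Maurey's argument in the Frobenius norm gives $\sqrt{t/m}$. In (\ref{ellbound}) the total variance $t$ appears only in the term of order $1/m$.

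\section{Optimality and Instantiation of Bounds}

\subsection{Lower Bounds}

For a family of instances, let $m^*$ be the least $m$ such that every instance admits a \emph{real} vector $w$ with at most $m$ non-zero entries and $\err(w)\le\epsilon$.

\begin{theorem}\label{lower}
(i) Let $r>0$. For the instances with $K$ distributions, one posterior and $V\le r^2\epsilon^2$,
\[
\max\{r^2,\tfrac12r\sqrt K\}\le m^*\le r^2+4r\sqrt K+2 .
\]
In particular, $m^*=(1+o(1))r^2$ whenever $K=o(r^2)$.

(ii) Fix any $K$ finite, nonincreasing, nonnegative sequences $\lambda^{(i)}$, and define $\mathfrak m(\epsilon)$ by (\ref{frak}). For the instances with $K$ tests in which the spectrum of each $\Sigma_i$ is termwise at most $\lambda^{(i)}$,
\[
\mathfrak m(\epsilon)/12\le m^*\le4\mathfrak m(\epsilon)+2 .
\]
\end{theorem}

The two examples behind (i) also apply to (\ref{ellbound}). The first has $K=1$, $t=v_2=V$ and $v_1\to0$, so $1+\delta$ cannot be replaced by a constant below $1$. The second has $v_1=v_2=V$ and $t=KV$, so the term $\sqrt t/m$ is necessary.

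\subsection{Two Examples}

\emph{Subpopulations.} Let the losses lie in $[0,1]$, and let $\hat p^{(i)}$ be uniform on a group of at least $\mu N$ points. The groups may overlap. Uniform $q$ gives $V\le1/\mu$. For $K=100$, $\mu=0.1$ and $\epsilon=0.02$, (\ref{size}) gives at most $31{,}326$ points for all mixtures of the groups. Maurey's bound is $25{,}000$ for one group and $2{,}500{,}000$ in the direct sum.

\emph{Feature shifts.} Keep the losses in $[0,1]$. Suppose we have $K$ feature maps $\phi^{(i)}_n\in\mathbb R^d$, each with mean zero and identity covariance under $q$, and with $\|\phi_n^{(i)}\|_2^2=d$. Consider the distributions $p_n=q_n(1+\langle\phi_n^{(i)},z\rangle)$ with $\|z\|_2\le1$, and their mixtures. Take $a_n^{(i)}=\sqrt2\,q_n(1,\phi_n^{(i)})$ and let $\lambda=\|\sum_nq_nl_nl_n^T\|$. Then $v_1\le2(d+1)\lambda$, $v_2\le2$ and $t\le2K(d+1)$. The resulting leading term in (\ref{ellbound}) does not depend on $K$.

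\section{Conclusions}

We have found the worst-case size of a coreset that is valid on a convex hull of distributions. The answer is asymptotically exact for $K=o(V/\epsilon^2)$ and exact up to a constant in general. We have also extended the bound to ellipsoids.

The results have limits. They are existence statements, and we claim no running time. As in \cite{DKP}, the construction needs the labels of the full sample. The new content of Theorems \ref{main} and \ref{spec} is the case $K>1$. Optimality is meant in the worst case: Frank-Wolfe in the direct sum may do better on a well-conditioned instance, and sampling may do better for bounded vectors when $K$ is very large. Finding the exact size when $K$ is comparable to $V/\epsilon^2$, and a small explicit $C_\delta$, are natural next steps.

\appendix

Notation introduced in a subsection below is local to it.

\subsection{Proof of Theorems \ref{main} and \ref{spec}}

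\begin{lemma}\label{vec}
Let $q$ be a probability vector, and for $i\in[K]$ let $x_1^{(i)},\dots,x_N^{(i)}$ lie in a Hilbert space. Put $v_i=\sum_nq_n\|x_n^{(i)}\|^2$ and $t=\sum_iv_i$. Fix $k$ linear functionals on $\mathbb R^N$ and a positive $u\ge\max_iv_i$. There is a probability vector $\omega$ with at most
\[
\big(\sqrt u+\sqrt{t/u+k+1}\big)^2
\]
non-zero entries such that the functionals vanish on $\omega-q$ and $\|\sum_n(\omega_n-q_n)x_n^{(i)}\|\le1$ for all $i$.
\end{lemma}

\begin{pf}
Put $c=t/u+k+1$, $b=1+\sqrt{c/u}$ and $M=bu$. Run Algorithm 1, with the extra constraints that the functionals vanish on $y-y^0$. Copies of a point inherit its vectors and its coefficients in the functionals, and merging them cannot enlarge the support.

We have $\Psi_i(y^0)\le bMv_i\le M^2$, so the minimizer $y$ satisfies $\Phi(y)\le\Phi(y^0)\le bMt+M/\Lambda$. Every term of $\Phi$ is nonnegative. Hence
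\begin{equation}\label{psi}
\max_i\Psi_i(y)\le M^2+O(\Lambda^{-1/3}),
\end{equation}
and the set $I=\{i:\Psi_i(y)>M^2\}$ has $|I|\le t/u+1/(M\Lambda)$. As $|I|$ is an integer, $|I|\le t/u$ for large $\Lambda$.

Let $J=\{n:0<y_n<1\}$. Let $E\subset\mathbb R^J$ consist of the vectors that sum to zero, are annihilated by the $k$ functionals, and are orthogonal to $\nabla\Psi_i(y)$ for all $i\in I$. Then $\dim E\ge|J|-c$. For $h\in E$, the point $y+sh$ is feasible when $|s|$ is small.

The function $\varphi(s)=s+\Lambda(s-M^2)_+^3$ is $C^2$, with $\varphi'\ge1$, and $\varphi''(\Psi_i(y))=0$ for $i\notin I$. Define the positive semidefinite matrix
\[
G_{nn'}=\sum_i\varphi'(\Psi_i(y))\langle x_n^{(i)},x_{n'}^{(i)}\rangle,\qquad n,n'\in J,
\]
and let $D$ be diagonal with entries $G_{nn}+1/(b\Lambda)$. For $h\in E$ all terms containing $\varphi''$ vanish, so minimality gives
\[
0\le\tfrac12h^T\nabla^2\Phi(y)h=h^TGh-b\,h^TDh .
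\]
Thus $D^{-1/2}GD^{-1/2}$ has at least $|J|-c$ eigenvalues that are at least $b$. It is positive semidefinite with trace at most $|J|$, so $|J|\le bc/(b-1)$.

At most $M$ coordinates of $y$ equal $1$. The support of $y$ therefore has size at most $bu+bc/(b-1)=(\sqrt u+\sqrt c)^2$. Take for $\omega$ a limit point of $y/M$ as $\Lambda\to\infty$. The support bound and the linear constraints persist, and (\ref{psi}) gives the error bound.
\end{pf}

By scaling, take $\epsilon=1$ in both theorems.

\emph{Proof of (\ref{size}).} Put $r=\sqrt V>0$ and apply Lemma \ref{vec} to the vectors (\ref{xdef}), with $k=0$ and $t\le Kr^2$. If $r\ge\sqrt K$, take $u=r^2$. The size is at most
\[
(r+\sqrt{K+1})^2\le r^2+(2\sqrt2+1)r\sqrt K+1 .
\]
If $r<\sqrt K$, take $u=r\sqrt K$. The size is at most $2u+2(t/u+1)\le4r\sqrt K+2$. In both cases (\ref{reduce}) gives $\err(w)\le1$. \hfill\rule{2mm}{2mm}

\emph{Proof of Theorem \ref{spec}.} Let $(k_i)$ attain (\ref{frak}), and let $P_i$ project onto $k_i$ leading eigenvectors of $\Sigma_i$. The equations $\sum_n(\omega_n-q_n)P_ix_n^{(i)}=0$ amount to $k=\sum_ik_i$ functionals. Apply Lemma \ref{vec} with these functionals to the vectors $(I-P_i)x_n^{(i)}$, for which $v_i=T_i(k_i)$. Take $u=\max\{\max_iv_i,\sqrt t\}$, or any small $u>0$ if $t=0$. The size is at most $2\max_iv_i+4\sqrt t+2k+2\le4\mathfrak m(1)+2$. \hfill\rule{2mm}{2mm}

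\subsection{A Matrix Rounding Lemma}

\begin{lemma}\label{round}
For $0<\delta\le1/2$ there is $\kappa=\kappa(\delta)>0$ with the following property. Put $\psi(s)=(1+\delta)s(1-s)+\delta$. Let $A_1,\dots,A_n$ be real symmetric matrices of any common size with $\sum_j\tr A_j^2\le\kappa n$. Let $y^0\in[0,1]^n$, and let $E\subset\mathbb R^n$ be a subspace of codimension at most $\kappa n$. Then there is $y\in[0,1]^n\cap(y^0+E)$, with at most $\delta n$ coordinates in $(0,1)$, such that
\[
\sum_j(y_j-y_j^0)A_j\preceq(1+\delta)M_0,\qquad M_0:=I+\sum_j\psi(y_j^0)A_j^2 .
\]
\end{lemma}

\begin{pf}
Put $\tau=\delta/20$, $a=\delta^4\tau^3/48$ and $\kappa=a^2$. On $[0,1]$ we have $\delta\le\psi\le1$ and $|\psi'|\le2$. For $h\in\mathbb R^n$ and a symmetric $n\times n$ matrix $C$, write
\[
A(h)=\sum_jh_jA_j,\qquad \mathcal S_C(Y)=\sum_{j,k}C_{jk}A_jYA_k .
\]
The map $\mathcal S_C$ is self-adjoint for the trace inner product. If $C\succeq0$, then $\mathcal S_C(Y)=\sum_jB_jYB_j$ with $B_j=A(C^{1/2}e_j)$. So $\mathcal S_C(Y)$ is monotone in each of $C\succeq0$ and $Y\succeq0$.

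\emph{Step 1: the potential.} The variables are $y\in[0,1]^n\cap(y^0+E)$, an $n\times n$ matrix $\Lambda\succeq0$, a matrix $Z\succ0$ of the same size as the $A_j$, and a number $u\ge1$. Set
\[
D=\diag(\psi(y_j)),\qquad C=(D^{-1}+\Lambda)^{-1}\preceq D,\qquad\mathcal S=\mathcal S_C .
\]
Minimize
\[
F=\frac{2\kappa n}\delta(u-1)+\tr(Z+Z^{-1}-2I)+\tr\mathcal S(Z)+a\log\det(I+D\Lambda)+\kappa\tr D
\]
subject to
\begin{equation}\label{constraint}
Z^{-1}+A(y-y^0)+\mathcal S(Z)\preceq uM_0 .
\end{equation}
All five terms of $F$ are nonnegative, and its feasible sublevel sets are compact. The point $(y,\Lambda,Z,u)=(y^0,0,I,1)$ is feasible with $F\le2\kappa n$. So a minimizer exists, and it satisfies
\begin{equation}\label{budget}
u\le1+\delta,\qquad\log\det(I+D\Lambda)\le2an .
\end{equation}
By (\ref{constraint}), its $y$ obeys the required matrix inequality. It remains to bound the size of $J=\{j:0<y_j<1\}$. Suppose that $|J|>\delta n$.

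\emph{Step 2: optimality in $(Z,u)$.} For fixed $(y,\Lambda)$ the problem is convex and strictly feasible. Hence (\ref{constraint}) has a Lagrange multiplier $\rho\succeq0$. Optimality in $u$ gives $\tr\rho M_0\le2\kappa n/\delta$. With $R=I+\rho$, optimality in $Z$ gives
\begin{equation}\label{dyson}
W:=Z^{-1}RZ^{-1}=I+\mathcal S(R).
\end{equation}
Thus $W\succeq I$ and $R\succeq Z^2$. Since also $R\succeq I$, and $\mathcal S(I)\preceq\sum_jA_j^2\preceq M_0/\delta$, we obtain
\begin{equation}\label{Rbounds}
R\succeq\tfrac12(I+Z^2)\succeq Z,\qquad\tr\mathcal S(R)=\tr R\,\mathcal S(I)\le3\kappa n/\delta^2 .
\end{equation}

Define $\mathcal T(Y)=Z\mathcal S(Y)Z$ and $\mathcal L(Y)=Z^{-1}YZ^{-1}-\mathcal S(Y)$. The map $\mathcal T$ preserves order, and $\mathcal T(R)=R-Z^2\preceq cR$ for some $c<1$. Its powers therefore tend to zero on symmetric matrices, so $\mathcal L$ is invertible there. By (\ref{dyson}), $\mathcal L(R)=I$, and hence
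\begin{equation}\label{traceid}
\tr Y=\tr R\,\mathcal L(Y).
\end{equation}

By the implicit function theorem, a small change of $(y,\Lambda)$ can be accompanied by a smooth change of $Z$ that keeps the left side of (\ref{constraint}) fixed. We keep $u$ fixed as well. Under such changes $\tr(Z^{-1}+\mathcal S(Z))$ is affine in $y$, so
\begin{equation}\label{reduced}
F=\tr Z+a\log\det(I+D\Lambda)+\kappa\tr D+(\text{an affine function of }y).
\end{equation}

\emph{Step 3: optimality in $\Lambda$.} Let $\Gamma_{jk}=\tr(RA_jZA_k)$, a positive semidefinite Gram matrix. A variation $\dot\Lambda$ gives $\dot C=-C\dot\Lambda C$ and $\mathcal L(\dot Z)=\mathcal S_{\dot C}(Z)$. By (\ref{traceid}), $\tr\dot Z=\tr\Gamma\dot C$. The gradient of (\ref{reduced}) in $\Lambda$ is therefore $aC-C\Gamma C$. At a minimum over $\Lambda\succeq0$, this gradient is positive semidefinite and its product with $\Lambda$ is zero. That is,
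\begin{equation}\label{cap}
\Gamma\preceq aC^{-1},\qquad\Gamma C\Lambda=a\Lambda .
\end{equation}
Let $P=CD^{-1}=(I+D\Lambda)^{-1}=I-C\Lambda$. Then $\Lambda P=\Lambda^{1/2}(I+\Lambda^{1/2}D\Lambda^{1/2})^{-1}\Lambda^{1/2}\succeq0$. By (\ref{cap}), the matrix $G:=\Gamma P=\Gamma-a\Lambda$ is symmetric, and so
\begin{equation}\label{G}
G=(P^T\Gamma+a\Lambda)P=P^T\Gamma P+a\Lambda P\succeq P^T\Gamma P\succeq0 .
\end{equation}

Put $A_j'=A(Pe_j)$, $g_j=\tr(RA_j'ZA_j')=(P^T\Gamma P)_{jj}$ and $s_j=\tr(A_j'RA_j')$. We have $P^T\Gamma P\preceq aD^{-1}CD^{-1}\preceq aD^{-1}$ and $\delta PP^T\preceq PDP^T=CD^{-1}C\preceq C$. With (\ref{Rbounds}) and (\ref{G}), these give
\begin{equation}\label{gs}
g_j\le G_{jj},\qquad g_j\le a/\delta,\qquad\sum_js_j\le3\kappa n/\delta^3 .
\end{equation}

\emph{Step 4: the second variation in $y$.} Take $h\in E\cap\mathbb R^J$ and move to $y+sh$, with $\Lambda$ fixed. This is feasible for small $|s|$. The matrix $D$ changes by $\Delta=sD_1+s^2D_2$, where
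\[
D_1=\diag(\psi'(y_j)h_j),\qquad D_2=-(1+\delta)\diag(h_j^2).
\]
Up to terms of third order in $\Delta$, the changes of $C$ and of $\log\det(I+D\Lambda)$ are
\[
P\Delta P^T-P\Delta(\Lambda P)\Delta P^T\qquad\text{and}\qquad\tr(\Lambda P\Delta)-\tfrac12\tr\big((\Lambda P\Delta)^2\big).
\]
So $C(s)=C+sC_1+s^2C_2+O(s^3)$ with $C_1=PD_1P^T$ and $C_2\preceq PD_2P^T$. The coefficient of $s^2$ in the log-determinant is at most $\tr(\Lambda PD_2)$.

Write $Z(s)=Z+sY+s^2Y_2+O(s^3)$ and $\mathcal S_1=\mathcal S_{C_1}$, so that $\mathcal S_1(X)=\sum_j\psi'(y_j)h_jA_j'XA_j'$. Constancy of the left side of (\ref{constraint}) gives
\begin{align}
\mathcal L(Y)&=A(h)+\mathcal S_1(Z),\label{first}\\
\mathcal L(Y_2)&=Z^{-1}YZ^{-1}YZ^{-1}+\mathcal S_1(Y)+\mathcal S_{C_2}(Z).\label{second}
\end{align}
In particular, $Y$ is linear in $h$. Introduce the Euclidean norms
\[
\|X\|_*=\|Z^{-1/2}XW^{1/2}\|_F,\qquad|h|^2=\sum_j(G_{jj}+\kappa)h_j^2 .
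\]
By (\ref{traceid}) and (\ref{second}), $\tr Y_2\le\|Y\|_*^2+\tr(\mathcal S_1(R)Y)+\tr(P^T\Gamma PD_2)$. The coefficient of $s^2$ in (\ref{reduced}) is nonnegative, so (\ref{G}) yields
\begin{equation}\label{key}
(1+\delta)|h|^2\le\|Y\|_*^2+\tr(\mathcal S_1(R)Y).
\end{equation}

\emph{Step 5: a direction that violates (\ref{key}).} We impose three groups of linear conditions on $h\in\mathbb R^J$.

(a) For an $n\times n$ matrix $X$, write $\tilde X=D^{1/2}XD^{1/2}$. The matrix $\tilde G=\tilde\Gamma(I+\tilde\Lambda)^{-1}$ is symmetric, so $\tilde\Gamma$ and $\tilde\Lambda$ commute. By (\ref{budget}), at most $2an/\log(1+\tau)\le4an/\tau$ eigenvalues of $\tilde\Lambda$ exceed $\tau$. If $D^{-1/2}h$ is orthogonal to their eigenvectors, then
\[
\|ZA(h)Z\|_*^2=h^T\Gamma h\le(1+\tau)\,h^TGh .
\]

(b) Consider the nonnegative quadratic form $Q(h)=\|Z\mathcal S_1(Z)Z\|_*^2+\|Z^{1/2}\mathcal S_1(R)\|_F^2$. Since $Z\preceq R$, we have $\|Z^{1/2}A_j'Z^{1/2}\|_F^2\le g_j=\|Z^{1/2}A_j'R^{1/2}\|_F^2$. Submultiplicativity gives
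\[
Q(e_j)\le4\|Z^{1/2}A_j'ZA_j'R^{1/2}\|_F^2+4\|Z^{1/2}A_j'RA_j'\|_F^2\le4g_j^2+4g_js_j .
\]
By (\ref{gs}), the trace of $Q$ relative to $|\cdot|^2$ is at most $16an/\delta^3$. So at most $16an/(\delta^3\tau^2)$ linear conditions ensure $Q(h)\le\tau^2|h|^2$. Since $W\succeq I$, the Cauchy-Schwarz inequality then gives
\[
\|Z\mathcal S_1(Z)Z\|_*\le\tau|h|,\qquad\tr(\mathcal S_1(R)Y)\le\tau|h|\,\|Y\|_* .
\]

(c) Regard $\mathcal T$ as an operator on all real square matrices with the norm $\|\cdot\|_*$. In the isometric coordinates $U=Z^{-1/2}XW^{1/2}$, it acts by
\[
U\mapsto\sum_j(Z^{1/2}B_jZ^{1/2})\,U\,(W^{-1/2}B_jZW^{1/2}).
\]
Its squared Hilbert-Schmidt norm is $\tr(H_1H_2)$, where $H_1$ and $H_2$ are the Frobenius Gram matrices of the left and right factors. From $Z\preceq R$ and (\ref{cap}), $H_1\preceq C^{1/2}\Gamma C^{1/2}\preceq aI\preceq I$. Also $\tr H_2=\tr(W^{-1}\mathcal S(R))\le3\kappa n/\delta^2$. Hence at most $3\kappa n/(\delta\tau)^2$ singular values of $\mathcal T$ exceed $\tau$. Requiring $Y$ to be orthogonal to their right singular vectors imposes that many linear conditions on $h$, and gives $\|\mathcal T(Y)\|_*\le\tau\|Y\|_*$.

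Together with $h\in E$, the number of conditions is at most $24an/(\delta^3\tau^2)=\tau\delta n/2<\tau|J|/2$. The nonnegative form $h^TGh$ on $\mathbb R^J$ has trace at most $|J|$ relative to $|\cdot|^2$. So some $h$ satisfying all the conditions has $|h|=1$ and $h^TGh\le(1-\tau/2)^{-1}\le1+\tau$. By (\ref{first}) and (a)--(c),
\[
(1-\tau)\|Y\|_*\le\|Y-\mathcal T(Y)\|_*\le\|ZA(h)Z\|_*+\|Z\mathcal S_1(Z)Z\|_*\le1+2\tau .
\]
Thus $\|Y\|_*\le1+4\tau$. The right side of (\ref{key}) is then at most $(1+4\tau)(1+5\tau)\le1+10\tau<1+\delta$. This contradiction shows that $|J|\le\delta n$.
\end{pf}

\subsection{Proof of Theorem \ref{ell}}

Let $X_n=\bigoplus_iX_n^{(i)}$. For a probability vector $\omega$, the coreset $w_n=\omega_n/q_n$ and the vector $p=U^{(i)}z$ satisfy $L_p(w)-L_p=\sum_n(\omega_n-q_n)X_n^{(i)}z$. By convexity, it suffices to find $\omega$ with at most $m$ non-zero entries for which $\|\sum_n(\omega_n-q_n)X_n\|$ is at most the right side of (\ref{ellbound}). The argument works for arbitrary rectangular matrices $X_n$.

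We may assume $t>0$. Put $v=\max\{v_1,v_2\}$ and
\[
H_n=\begin{pmatrix}0&X_n\\X_n^T&0\end{pmatrix},\qquad Q(\omega)=\sum_n\omega_nH_n^2,\qquad T=\tr Q(q)=2t .
\]
The matrix $Q(\omega)$ has two diagonal blocks, whose norms at $\omega=q$ are $v_1$ and $v_2$. Below, $c$ denotes an absolute constant that may change between occurrences. We first reduce the support by halving, while controlling the variance as well as the error.

\begin{lemma}\label{halve}
Let $\kappa_0=\kappa(1/4)$. For each $n_0\ge6/\kappa_0$ there is a probability vector $\omega$, with at most $n_0$ non-zero entries and $\tr Q(\omega)=T$, such that
\[
\Big\|\sum_j(\omega_j-q_j)X_j\Big\|+\frac{\|Q(\omega)-Q(q)\|}{\sqrt T}\le c\Big(\sqrt{\frac v{n_0}}+\frac{\sqrt T}{n_0}\Big).
\]
\end{lemma}

\begin{pf}
Start from $\omega=q$. Suppose the current vector has support size $n>n_0$ and that $Q=Q(\omega)$ has trace $T$. Let $J$ be the set of indices in the support with $\omega_j\le4/n$ and $\omega_j\tr H_j^2\le4T/n$. By Markov's inequality, $|J|\ge n/2$. For $j\in J$ put
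\[
B_j=\omega_j\big(H_j\oplus T^{-1/2}H_j^2\oplus(-T^{-1/2}H_j^2)\big).
\]
Then $\sum_JB_j^2\preceq\frac4n(Q\oplus Q\oplus Q)$, and every linear combination of the $B_j$ has a spectrum symmetric about zero.

Let $s=2\sqrt{\|Q\|/n}+\sqrt{24T/\kappa_0}\,/n$. The matrices $A_j=B_j/s$ satisfy $\sum_JA_j^2\preceq I$ and $\sum_J\tr A_j^2\le\kappa_0|J|$. Apply Lemma \ref{round} with parameter $1/4$ and $y_j^0=1/2$, preserving the three sums $\sum_Jy_j$, $\sum_Jy_j\omega_j$ and $\sum_Jy_j\omega_j\tr H_j^2$. This gives $\|\sum_J(2y_j-1)B_j\|\le5s$.

Replace $\omega_j$ by $2y_j\omega_j$ for $j\in J$. The total mass and $\tr Q$ are unchanged. The sum $\sum_j\omega_jX_j$ moves by at most $5s$, and $Q$ moves by at most $5s\sqrt T$. In particular, $\sqrt{\|Q\|}$ grows by at most $c\sqrt{T/n}$. At most $|J|/2$ of the $y_j$ equal $1$, and at most $|J|/4$ are fractional, so the new support size is at most $7n/8$.

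Repeat until the support size is at most $n_0$. Summing a geometric series gives $\sqrt{\|Q\|}\le\sqrt v+c\sqrt{T/n}$ at the stage with support size $n$. At that stage, therefore, $s\le c(\sqrt{v/n}+\sqrt T/n)$. A second geometric sum, over stages with $n>n_0$, completes the proof.
\end{pf}

We now prove the theorem. It is enough to obtain the factor $1+c\delta$ when $1/\delta\ge4$ is an integer. For $m$ below any threshold $m_\delta$, averaging $m$ independent draws from $q$ gives expected squared Frobenius error at most $t/m\le m_\delta t/m^2$. So we may assume that $m$ is large in terms of $\delta$.

Take $\omega$ from Lemma \ref{halve} with $n_0=m/\delta^2$. Its error is at most
\begin{equation}\label{stage1}
c\delta\sqrt{v/m}+c\sqrt t/m .
\end{equation}
Moreover, $\|Q(\omega)-Q(q)\|\le c\delta\sqrt{vt/m}+ct/m\le\delta^2v+ct/m$. So, for any sufficiently large constant $C'_\delta$, the two blocks of $Q(\omega)$ have norms at most
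\[
\bar v_k:=v_k+\delta^2v+C'_\delta t/m,\qquad k=1,2 .
\]

Put $M=(1-2\delta)m$ and $s^2=\sqrt{\bar v_1\bar v_2}/M$. On the support of $\omega$ set $\pi_j=\min\{1,M\omega_j+\delta^3\}$, so that $\sum_j\pi_j\le M+\delta m$. Let $J=\{j:\pi_j<1\}$, and put $A_j=\omega_jH_j/(s\pi_j)$ for $j\in J$. On $J$ we have $\pi_j\ge M\omega_j$ and $\pi_j\ge\delta^3$. Therefore
\[
\sum_J\pi_jA_j^2\preceq\frac{Q(\omega)}{\sqrt{\bar v_1\bar v_2}},\qquad\sum_J\tr A_j^2\le\frac{2m}{\delta^3C'_\delta}\le\kappa(\delta^4)\,n_0 ,
\]
where the last inequality holds once $C'_\delta$ is large enough.

Pad the family with zero matrices to length $n_0$. Apply Lemma \ref{round} with parameter $\delta^4$ and $y_j^0=\pi_j$ on $J$, preserving $\sum_Jy_j$ and $\sum_Jy_j\omega_j/\pi_j$. Two constraints are permitted because $m$ is large. Let $\omega_j'=y_j\omega_j/\pi_j$ on $J$, and $\omega_j'=\omega_j$ elsewhere. This is a probability vector with support size at most
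\[
\sum_j\pi_j+\delta^4n_0\le M+\delta m+\delta^2m\le m .
\]

For this parameter, $\psi(\pi_j)\le(1+2\delta)\pi_j$. Writing $S=\sum_j(\omega_j'-\omega_j)X_j$, the lemma gives
\[
\begin{pmatrix}0&S\\S^T&0\end{pmatrix}\preceq(1+2\delta)^2s\begin{pmatrix}(1+\sqrt{\bar v_1/\bar v_2})I&0\\0&(1+\sqrt{\bar v_2/\bar v_1})I\end{pmatrix}.
\]
By the Schur complement, $\|S\|$ is at most the geometric mean of the two diagonal coefficients on the right. Thus
\[
\|S\|\le(1+2\delta)^2\,\frac{\sqrt{\bar v_1}+\sqrt{\bar v_2}}{\sqrt M}\le(1+c\delta)\frac{\sqrt{v_1}+\sqrt{v_2}}{\sqrt m}+c\sqrt{C'_\delta}\,\frac{\sqrt t}m .
\]
Adding (\ref{stage1}) proves the theorem. \hfill\rule{2mm}{2mm}

\subsection{Proof of Theorem \ref{lower}}

The upper bounds are Theorems \ref{main} and \ref{spec}. Take $\epsilon=1$ and $m=m^*$. Below, $f_0,f_1,\dots$ are normalized indicators of disjoint sets, so they are orthonormal and all our losses are nonnegative. Any nonnegative losses can be realized by real-valued predictions under the absolute error loss. For a real vector $w$, write $\omega_n=q_nw_n$ and $s=\sum_n\omega_n$.

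\emph{Part (i), first term.} Let $q$ and all $\hat p^{(i)}$ be uniform, and let $l_n=Bf_0+rf_n$ with $B$ and $N$ large. Then $V\le r^2$ and
\[
\err(w)^2=B^2(s-1)^2+r^2\|\omega-q\|_2^2 .
\]
Suppose $w$ has at most $m$ non-zero entries and $\err(w)\le1$. Then $s\ge1-1/B$, and the Cauchy-Schwarz inequality on the support of $w$ gives $1\ge r^2(1-1/B-m/N)^2/m$. Letting $B,N\to\infty$ yields $m\ge r^2$.

\emph{Part (i), second term.} If $m\ge K$, then $m\ge\sqrt{r^2K}$ by the first term. So assume $m<K$. Take $N=K$, uniform $q$, constant losses $l_n\equiv B$ with $B$ large, and
\[
\hat p^{(i)}=(1-\tau)q+\tau e_i,\qquad\tau=r/(B\sqrt K).
\]
Then $V=B^2\tau^2(K-1)\le r^2$. The residual at vertex $i$ is the constant $B((1-\tau)s+\tau w_i-1)$. These residuals average to $B(s-1)$, so $\err(w)\le1$ forces $s\ge1-1/B$. Some entry of $w$ is at least $Ks/m$, and another is zero. The two corresponding residuals differ by at most $2$, so $r\sqrt K\,s/m\le2$. Letting $B\to\infty$ yields $m\ge r\sqrt K/2$.

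\emph{Part (ii).} We use one construction twice. Suppose that $\alpha_i\ge0$, that the numbers $0\le\mu_{ij}\le\alpha_i\lambda_j^{(i)}$ have sum $S>0$, and that each $\mu_{ij}\le S/(2m)$. Index the sample by the pairs $n=(i,j)$ with $\mu_{ij}>0$, and set $q_n=\mu_n/S$ and $\hat p^{(i)}=q$. Take posteriors with disjoint supports, so that the losses can be prescribed separately in each $L^2(\nu_i)$. In that space let
\[
l_n=20f_0+\sqrt{S/\alpha_i}\,f_j\quad\text{if }n=(i,j),\qquad l_n=20f_0\quad\text{otherwise}.
\]
Then $\Sigma_i\preceq\sum_j\lambda_j^{(i)}f_j\otimes f_j$, so the instance belongs to the family.

Let $w$ have at most $m$ non-zero entries and $\err(w)\le1$. The $f_0$ component gives $s\ge0.95$. The support of $w$ has $q$-mass at most $1/2$, so the sum of $\omega_n-q_n$ over it is at least $0.45$. Together with the remaining components, this gives
\begin{equation}\label{obstr}
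\|\omega-q\|_2^2\ge\frac{0.45^2}m,\qquad\|\omega-q\|_\infty\ge\frac{0.45}m,\qquad S\sum_j(\omega_{ij}-q_{ij})^2\le\alpha_i\quad\text{for all }i .
\end{equation}

We also need an elementary fact. If $b_1\ge b_2\ge\dots\ge0$ and $k\ge1$, then
\begin{equation}\label{capping}
\sum_{j\ge k}b_j\ge A\quad\Longrightarrow\quad\sum_j\min\{b_j,A/k\}\ge A .
\end{equation}
Indeed, if $b_k\ge A/k$ the first $k$ terms suffice, and otherwise no term with $j\ge k$ is truncated.

Let $k_i'$ be the least $k$ with $T_i(k)\le5m$, and suppose that $k':=\sum_ik_i'\ge2m$. Put $\alpha_i=k_i'/k'$ and $\mu_{ij}=\alpha_i\min\{\lambda_j^{(i)},5m/k_i'\}$, with $\mu_{ij}=0$ if $k_i'=0$. By (\ref{capping}), $S\ge5m$, and so $\mu_{ij}\le5m/k'\le S/(2m)$. Summing the last inequality of (\ref{obstr}) over $i$ gives $1\ge S\|\omega-q\|_2^2\ge5\cdot0.45^2>1$. Hence $k'<2m$.

Next pool all the $\lambda_j^{(i)}$, padded with zeros if necessary, and remove the $2m-1$ largest. Say that $k_i''$ of these come from the $i$th sequence. Suppose that $\sum_iT_i(k_i'')\ge5m^2$. Put $\alpha_i=1$ and $\mu_{ij}=\min\{\lambda_j^{(i)},5m/2\}$. By (\ref{capping}) with $k=2m$, we have $S\ge5m^2$, and so $\mu_{ij}\le S/(2m)$. Now (\ref{obstr}) gives $1\ge S\|\omega-q\|_\infty^2\ge5\cdot0.45^2>1$. Hence $\sum_iT_i(k_i'')<5m^2$.

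Taking $k_i=\max\{k_i',k_i''\}$ in (\ref{frak}) gives $\mathfrak m(1)\le4m+5m+\sqrt5\,m\le12m$. \hfill\rule{2mm}{2mm}

\begin{thebibliography}{99}
\bibitem{CB} T. Campbell and T. Broderick, ``Automated scalable Bayesian inference via Hilbert coresets,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{HOL} S. Hayakawa, H. Oberhauser, and T. Lyons, ``Positively weighted kernel quadrature via subsampling,'' in \emph{NeurIPS}, 2022.
\bibitem{NSU} S. Neumayer, M. Sch\"afer, and T. Ullrich, ``Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature,'' arXiv:2610.32699, 2026.
\bibitem{DKP} S. Douglas, P. Kumar, and R. K. Prasanth, ``Risk bounds for learning via Hilbert coresets,'' arXiv:2103.15569, 2021.
\bibitem{RR} V. Reis and T. Rothvoss, ``Approximate Carath\'eodory bounds via discrepancy theory,'' arXiv:2207.03614, 2022.
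\bibitem{CNW} M. B. Cohen, J. Nelson, and D. P. Woodruff, ``Optimal approximate matrix product in terms of stable rank,'' in \emph{ICALP}, 2016.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{AS1} E. Akbas and S. Sra, ``A proof of the Matrix Spencer conjecture,'' arXiv:2608.28816, 2026.
\bibitem{Kat} T. Kathuria, ``A walk from free probability to matrix discrepancy,'' Parts I and II, arXiv:2609.18914 and arXiv:2609.18913, 2026.
\bibitem{AS2} E. Akbas and S. Sra, ``Boolean small-ball inequalities for discrepancy theory,'' arXiv:2609.20785, 2026.
\bibitem{BF} J. Beck and T. Fiala, ``Integer-making theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.
\bibitem{LM} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{Bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{STOC}, 2019.
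\bibitem{BLV} N. Bansal, A. Laddha, and S. Vempala, ``A unified approach to discrepancy minimization,'' in \emph{APPROX/RANDOM}, 2022.
\bibitem{Lehner} F. Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, vol. 121, 1999.
\end{thebibliography}

\end{document}
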